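\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\pen}{\operatorname{pen}}
\newcommand{\arsinh}{\operatorname{arsinh}}
\newcommand{\Ch}{\mathsf{T}}

\begin{document}

\title{Piecewise Polynomial Likelihood for Jumps and Kinks\\ in Time-varying Autoregressions: Exact Consistency Conditions\\ and the Limit of Spurious Change-points}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Jumps and kinks of a locally stationary time series can be estimated by fitting piecewise polynomial parameter curves and minimizing a criterion such as the minimum description length (MDL). We determine what this approach does when the true curves are only piecewise smooth and the degrees are chosen from the data. The model is a Gaussian time-varying autoregression with fixed changes. The criterion is minimized globally, over bounded curves whose segments each contain at least a fixed fraction of the sample.

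For linear penalties whose price per coefficient diverges more slowly than the sample size, we give a necessary and sufficient condition for consistent estimation of the number, locations and types of change-points, on H\"older classes and on the analytic class. MDL violates the condition, and it is inconsistent for a topologically generic entire curve. At H\"older smoothness $3/2$ or below, no penalty on the model structure with a diverging price per degree is consistent, whether linear or not. For piecewise meromorphic curves, the MDL change-points approach the minimizers of an explicit functional of the complex poles. Their number and locations are consistent if every piece has poles and these lie outside a certain ellipse, which cannot be reduced. For a logistic transition we obtain the limiting spurious change-points in closed form.
\end{abstract}

\section{Introduction}

Information criteria are a standard tool for counting change-points. Their consistency goes back to Yao (1988) for changes in the mean. For piecewise stationary time series, the minimum description length (MDL) criterion was developed by Davis, Lee and Rodriguez-Yam (2006) and Davis and Yau (2013). Many series, however, also drift between their breaks. Such drift is described by the locally stationary models of Dahlhaus (1997), and abrupt changes then have to be separated from smooth ones; see Casini and Perron (2024) and Cai and Zhou (2026) for nonparametric approaches.

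Ng, Tang, Cheung, Gao, Yau and Dette (2026) recently proposed a likelihood approach for time-varying autoregressive (tvAR) models. It distinguishes \emph{jumps}, where a parameter curve is discontinuous, from \emph{kinks}, where only its slope is. They model each piece by a polynomial, choose change-points and degrees by MDL, and motivate the polynomials by the Stone--Weierstrass theorem. Their theory assumes that the true pieces are polynomials of bounded degree. For any other curve the degree has to grow, and then degree and change-points compete. A polynomial of high degree can imitate a kink, and a false change-point can save many coefficients. Whether the approach is valid for general smooth curves depends on the outcome of this competition.

Earlier work does not decide it. The risk bounds of Barron and Cover (1991) and Barron, Birg\'e and Massart (1999) concern the fitted curve and not its change-points. Yu, Chatterjee and Xu (2022) localize change-points of signals that are exactly piecewise polynomial. Song, Banerjee and Kosorok (2016) study a misspecified change-point model of prescribed form. Volz, Storath and Weinmann (2023) develop algorithms for piecewise regression with freely chosen degrees.

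In this paper, we analyze the global minimizer of such criteria, with free degrees and a minimal segment length proportional to the sample size $T$. Let each coefficient cost $a_T$, where $a_T\to\infty$ and $N=T/a_T\to\infty$. Let a kink cost as much as $b_T$ coefficients, and a jump twice as much. There are three main results.

\begin{enumerate}
\item[(i)] \emph{An exact condition for consistency.} The number, locations and types are estimated consistently for all piecewise $s$-H\"older curves, $s>1$, if and only if $N^{1/(2s+1)}\ll b_T\ll N^{1/4}$. For piecewise analytic curves the condition is $\log N\ll b_T\ll N^{1/4}$. MDL satisfies neither.
\item[(ii)] \emph{A barrier at smoothness $3/2$.} There are two fixed models of this smoothness, one with a kink and one without change-points, which no penalty gets both right. Here the penalty may be any function of the number, types, orders and degrees that charges a diverging amount for each additional degree.
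\item[(iii)] \emph{The limit of MDL.} For piecewise meromorphic curves, the estimated change-points approach the minimizers of a functional of the complex poles. The functional does not involve $a_T$, so multiplying the whole penalty by a constant, or even by $T^{0.9}$, does not remove spurious change-points. The critical position of the poles is an ellipse whose parameter is the real root of $\rho^3=\rho^2+\rho+1$.
\end{enumerate}

The deterministic problem in (iii) has a history in numerical analysis. Driscoll and Weideman (2014) used Bernstein ellipses to decide when and where splitting an interval reduces the total polynomial degree, and we claim no priority for the analysis of a single split. The optimal geometric meshes near a singularity are due to DeVore and Scherer (1980) and Gui and Babu\v{s}ka (1986). Our contribution in (iii) is to show that this problem governs the statistical estimator, and to solve it for any number of splits when one pole dominates. The probabilistic step follows the model selection literature cited above and uses chaining in two norms, as in Baraud (2010).

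The rest of the paper is arranged as follows. Section~2 collects background material. Section~3 defines the estimators, and Section~4 states their asymptotic properties. Section~5 works out an example and Section~6 concludes. All proofs are in the Supplementary Material, Section~7.

\section{Background on tvAR Models and Polynomial Approximation}

\subsection{Time-varying Autoregressive Models}

We observe $X_1,\dots,X_T$ generated by
\begin{equation}\label{model}
X_t=\sum_{i=1}^{\bar p}\phi_i(t/T)X_{t-i}+\sigma(t/T)\xi_t ,
\end{equation}
where the $\xi_t$ are independent standard normal, $X_t=0$ for $t\le0$, and $\bar p\geq 1$ is fixed. A parameter curve $\theta=(\phi_1,\dots,\phi_{\bar p},\sigma)$ maps $[0,1]$ into $\Theta=[-K,K]^{\bar p}\times[1/K,K]$, where $K>1$ is fixed. Up to a constant, its negative conditional log-likelihood is
\[
L_T(\theta)=\sum_{t=\bar p+1}^{T}\Big[\log\sigma(t/T)+\frac{\{X_t-\sum_i\phi_i(t/T)X_{t-i}\}^2}{2\sigma^2(t/T)}\Big].
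\]
We write $\theta_0$ for the true curve and $\|\cdot\|$ for the $L^2$ norm.

\subsection{Polynomial Approximation}

For a compact interval $I$, let $E_q(f;I)$ be the $L^2(I)$ distance from $f$ to the polynomials of degree at most $q$. A continuous $f$ belongs to $C^s$ if its differences of order $\lfloor s\rfloor+1$ with step $h$ are uniformly $O(h^s)$. This is the H\"older class for non-integer $s$ and the Zygmund class for integer $s$.

For $z\in\mathbb C\setminus I$, let $S$ be the sum of the distances from $z$ to the ends of $I$. Define $\rho_I(z)>1$ by $(\rho+\rho^{-1})/2=S/|I|$. The level sets of $\rho_I$ are the Bernstein ellipses of $I$. Since $\int_I|u-z|^{-1}du=\log\{(S+|I|)/(S-|I|)\}$, we have
\begin{equation}\label{rod}
\rho_I(z)=\coth\{\ell_z(I)/2\},\qquad \ell_z(I)=\frac12\int_I\frac{du}{|u-z|}.
\end{equation}

We use the following classical facts; see DeVore and Lorentz (1993) and Trefethen (2013). Throughout, $c$ and $C$ are positive constants that may change from line to line, and $q\ge1$.

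\begin{enumerate}
\item[(F1)] (Jackson) If $f\in C^s$, some polynomial of degree $q$ has uniform error $O(q^{-s})$.
\item[(F2)] (Bernstein) If $f$ is analytic inside the ellipse with parameter $\rho$, its Chebyshev partial sums converge there. Their uniform error on $I$ is $O(\rho_1^{-q})$ for every $\rho_1<\rho$.
\item[(F3)] A polynomial $P$ of degree $q$ on $I=[-1,1]$ satisfies
\[
\|P'\|_\infty\le q^2\|P\|_\infty,\qquad \|P\|_\infty\le Cq\|P\|,\qquad |P(z)|\le\rho_I(z)^q\|P\|_\infty ,
\]
and $|P^{(i)}(x)|\le C_i\{q/\sqrt{1-x^2}\}^i\|P\|_\infty$.
\item[(F4)] $E_q(|x|;[-1,1])\asymp q^{-3/2}$, because the orthonormal Legendre coefficient of $|x|$ of even index $j$ has exact order $j^{-2}$.
\item[(F5)] If $f''$ is continuous, then $E_q(f;[0,1])\le q^{-2}\|xf''\|$. This follows from the identity $\sum_j(j-1)j(j+1)(j+2)c_j^2=\int_0^1x^2(1-x)^2f''(x)^2dx$ for the orthonormal Legendre coefficients $c_j$.
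\end{enumerate}

If $E_q(f;I)=O(q^{-3/2})$, then the $L^2$ projections of $f$ on polynomials are uniformly bounded. To see this, sum the second inequality of (F3) over dyadic degrees.

\section{Multiple Change-point Estimation with Free Degrees}

\subsection{Problem Settings}

The true curve has change-points $0=r^0_0<r^0_1<\dots<r^0_{m_0}<r^0_{m_0+1}=1$. On $(r^0_{k-1},r^0_k]$ it agrees with a continuously differentiable function on $I^0_k=[r^0_{k-1},r^0_k]$, called the $k$-th \emph{piece}. Each interior change-point is either a jump, where $\theta_0$ is discontinuous, or a kink, where $\theta_0$ is continuous and its derivative is not.

A \emph{structure} $M$ consists of a number $m\ge0$ of change-points, a label ``jump'' or ``kink'' for each, and orders $1\le p_k\le\bar p$ and degrees $1\le q_k\le T$ for the $m+1$ segments. Put
\[
D=\sum_{k=1}^{m+1}(p_k+1)(q_k+1),\qquad \nu=\#\{\text{kinks}\}+2\,\#\{\text{jumps}\}.
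\]
Fix $\varepsilon\in(0,1/2)$. A \emph{candidate} consists of a structure, integers $0=\tau_0<\dots<\tau_{m+1}=T$ with $\tau_k-\tau_{k-1}\ge\lfloor\varepsilon T\rfloor$, and a curve $\theta:[0,1]\to\Theta$ with two properties:
\begin{itemize}
\item on $(\tau_{k-1}/T,\tau_k/T]$ its coordinates are polynomials of degree at most $q_k$, and $\phi_i=0$ for $i>p_k$;
\item it is continuous at every $r_k=\tau_k/T$ labelled as a kink.
\end{itemize}

\subsection{Information Criteria}

The estimator $\hat\theta$ is a measurable minimizer, over all candidates, of
\begin{equation}\label{IC}
L_T(\theta)+\pen_T(M)+\Delta_T,\qquad |\Delta_T|\le C_0(D+\log T).
\end{equation}
The remainder $\Delta_T$ may depend on the structure and the locations, and $C_0$ is fixed. The features of $\hat\theta$ are denoted by $\hat m$, $\hat r_k$, $\hat D$ and $\hat\nu$. A penalty is \emph{linear} if
\begin{equation}\label{lin}
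\pen_T(M)=a_T\{D+b_T\nu+\kappa(M)\},\qquad b_T\ge0,
\end{equation}
where $\kappa$ is a fixed function of the number, labels and orders. For instance, $\kappa$ may count the locations as parameters and subtract the continuity constraints.

With $T_k=\tau_k-\tau_{k-1}$, the code length of Ng et al.\ (2026) has the form
\[
\log (m\vee1)+\sum_k\log(p_kq_kT_k)+\frac12\sum_k(p_k+1)(q_k+\iota_k)\log T_k,\qquad \iota_k\in\{0,1\}.
\]
Since $m$ is bounded and $\log T_k=\log T+O(1)$, this is the case $a_T=\frac12\log T$, $b_T=0$ of \eqref{IC}--\eqref{lin}. We refer to it as MDL. Ng et al.\ cap the degrees and search among locations found by a preliminary scan. We study the unrestricted minimizer.

We call the estimator \emph{consistent} at $\theta_0$ if, for every $\delta>0$,
\[
\PP\big(\hat m=m_0,\ |\hat r_k-r_k^0|\le\delta\text{ for all }k,\text{ and all labels are correct}\big)\to1 .
\]

\section{Asymptotic Properties}

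We begin with the assumptions.

\begin{assumption}\label{A1}
The curve $\theta_0$ does not depend on $T$, and $|I_k^0|>\varepsilon$ for all $k$. On $I^0_k$, the $k$-th piece takes values in the interior of $\Theta$ and satisfies $1-\sum_i\phi_i(u)z^i\neq0$ for $|z|\le1$.
\end{assumption}

\begin{assumption}\label{A2}
The penalty is linear, $a_T\to\infty$, and $N=T/a_T\to\infty$.
\end{assumption}

\begin{assumption}\label{A3}
The penalty takes values in $\mathbb R\cup\{\infty\}$ and is finite for some candidate. If $M'$ arises from $M$ by raising one degree by one, then $\pen_T(M')\ge\pen_T(M)+a_T$, where $a_T\to\infty$.
\end{assumption}

Assumption~\ref{A1} contains the usual spacing and stability conditions. Assumption~\ref{A2} covers the Hannan--Quinn, BIC and MDL prices and all powers $T^\alpha$ with $0<\alpha<1$. Assumption~\ref{A3} is weaker. It allows nonlinear penalties and caps on the degrees. Among the curves satisfying Assumption~\ref{A1}, let $\mathcal C^s$ be those whose pieces are in $C^s$, and $\mathcal A$ those whose pieces are analytic in a neighborhood of their closed segments.

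Our first result identifies all consistent linear penalties.

\begin{theorem}\label{T1}
Let Assumption~\ref{A2} hold. Let either $\mathcal F=\mathcal C^s$ and $R_T=N^{1/(2s+1)}$ with $s>1$, or $\mathcal F=\mathcal A$ and $R_T=\log N$. The estimator is consistent at every $\theta_0\in\mathcal F$ if and only if
\begin{equation}\label{window}
b_T/R_T\to\infty\qquad\text{and}\qquad b_T/N^{1/4}\to0 .
\end{equation}
In that case $\|\hat\theta-\theta_0\|^2=O_p(R_T/N)$.
\end{theorem}

The number $R_T$ is the order of the number of coefficients needed for a smooth piece. Thus a change-point must cost more than the description of a whole smooth piece, and less than the polynomial imitation of a kink. With the MDL price per coefficient and analytic pieces, the price $a_Tb_T$ of a kink must lie strictly between the orders $(\log T)^2$ and $T^{1/4}(\log T)^{3/4}$. The single choice
\[
b_T=N^{1/4}/\log N
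\]
is consistent on $\mathcal C^s$ for every $s>3/2$, so the smoothness need not be known.

Below the range \eqref{window}, restricting attention to entire curves does not help.

\begin{theorem}\label{T2}
Let Assumption~\ref{A2} hold with $\liminf b_T/\log N=0$, as for MDL. Let $\mathcal E$ be the set of entire functions that are real on $\mathbb R$ and smaller than $1/2$ in modulus on $[0,1]$, with the topology of locally uniform convergence. Consider tvAR$(1)$ models with $\sigma\equiv1$ and $\phi_1\in\mathcal E$, which have no change-point. The set of $\phi_1$ for which $\limsup_{T}\PP(\hat m\ge1)=1$ is a dense $G_\delta$ subset of $\mathcal E$.
\end{theorem}

For $s\le3/2$ no sequence satisfies \eqref{window}. The next theorem shows that nonlinear penalties fail as well.

\begin{theorem}\label{T3}
There are curves $\theta_A,\theta_B\in\mathcal C^{3/2}$, the first without change-points and the second with a single kink at $1/2$, such that for every criterion \eqref{IC} satisfying Assumption~\ref{A3},
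\[
\min\Big\{\PP_{\theta_A}(\hat m=0),\ \PP_{\theta_B}\big(\hat m=1,\ |\hat r_1-\tfrac12|\le\tfrac18\big)\Big\}\to0 .
\]
Consequently, for $s>1$, some criterion satisfying Assumption~\ref{A3} is consistent on all of $\mathcal C^s$ if and only if $s>3/2$.
\end{theorem}

\begin{remark}
The barrier belongs to the criteria and not to the statistical problem. By \eqref{oracle} below, the MDL curve has $\|\hat\theta-\theta_0\|=O_p(T^{-1/4})$ for every $s>1$, and it can be scanned in the manner of M\"uller (1992). Take $h=1/\log T$ and a bounded kernel $\mathcal K$ on $[-1,1]$ that is orthogonal to $1$ and $v$, but not to $|v|$ or $\operatorname{sign}v$. Up to an error $o_p(h)$, the statistic $h^{-1}|\int\hat\theta(u+hv)\mathcal K(v)dv|$, $h\le u\le1-h$, is $O(h^\alpha)$ for some $\alpha>0$ at distance $h$ or more from all change-points. Its maximum has order $1$ near a kink and order $1/h$ near a jump. The thresholds $1/|\log h|$ and $h^{-1/2}$ separate the three cases.
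\end{remark}

We now describe what the estimator converges to when $b_T$ is too small. Suppose that every coordinate of every piece extends to a meromorphic function on $\mathbb C$. Let $Z_k$ be the set of poles of the $k$-th piece. For an interval $I\subset I_k^0$, let $p(I)\ge1$ be the smallest order that represents this piece, and define
\[
\ell(I)=\max_{z\in Z_k}\ell_z(I),\qquad F(x)=\frac1{\log\coth(x/2)},
\]
with $\ell(I)=0$ if $Z_k$ is empty, and $F(0)=0$. Consider the partitions $\pi$ of $[0,1]$ into intervals of length at least $\varepsilon$ whose $m(\pi)$ cut points include all true change-points. Let $\Pi_b$ be the set of minimizers, among these, of
\begin{equation}\label{Psi}
\Psi_b(\pi)=\frac12\sum_{I\in\pi}\{p(I)+1\}F\{\ell(I)\}+b\,m(\pi).
\end{equation}
The poles stay away from their segments, so $\ell(I)$ is continuous in the ends of $I$, and $\Pi_b$ is nonempty.

\begin{theorem}\label{T4}
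Let Assumptions~\ref{A1} and \ref{A2} hold, let the pieces be meromorphic on $\mathbb C$, and let $b_T/\log N\to b\in[0,\infty)$. Fix $\delta\in(0,\varepsilon/4)$. With probability tending to one, some $\pi\in\Pi_b$ has exactly $\hat m$ cut points $r_1<\dots<r_{\hat m}$, and $|\hat r_k-r_k|\le\delta$ for all $k$. Moreover, the estimates of the true jumps are labelled as jumps, and if $b>0$ all other estimated change-points are labelled as kinks.
\end{theorem}

For $b=0$, which includes MDL, the limit set depends only on $\varepsilon$, the true change-points and the positions of the poles. It does not depend on the amplitude of the curves or on $a_T$. The last theorem makes it explicit. Let $\rho_*=1.8392\ldots$ be the real root of $\rho^3=\rho^2+\rho+1$.

\begin{theorem}\label{T5}
Let the conditions of Theorem~\ref{T4} hold with $b=0$.
\begin{enumerate}
\item[(a)] Suppose that every $Z_k$ is nonempty and that $\rho_{I_k^0}(z)>\rho_*$ for all $z\in Z_k$. Then $\Pi_0$ contains only the true partition, so the number and locations of the change-points are estimated consistently.
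\item[(b)] Suppose that some $z\in Z_k$ satisfies $|u-z|\le|u-z'|$ for all $u\in I_k^0$ and $z'\in Z_k$. Put $\ell=\ell_z(I_k^0)$, and let $n$ be the smallest positive integer with
\begin{equation}\label{count}
\sinh(\ell/n)\,\sinh\{\ell/(n+1)\}\le1 .
\end{equation}
Cut $I^0_k$ into $n$ intervals with equal values of $\ell_z$. If \eqref{count} is strict and these intervals have length at least $\varepsilon$, then every $\pi\in\Pi_0$ cuts $I_k^0$ in exactly this way. Further, $n\ge2$ if and only if $\rho_{I_k^0}(z)<\rho_*$.
\item[(c)] Part (a) is false if $\rho_*$ is replaced by any smaller number.
\end{enumerate}
\end{theorem}

In summary, Theorems~\ref{T1}--\ref{T3} decide when the piecewise polynomial approach can be made consistent, and Theorems~\ref{T4} and \ref{T5} locate the errors that it makes under the usual penalties.

\section{An Example: Logistic Transition}

Consider the tvAR(1) model with $\sigma\equiv1$ and
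\[
\phi_1(u)=\beta_0+\frac{\beta_1}{1+\exp\{-\gamma(u-1/2)\}},\qquad \beta_1\ne0,\quad\gamma>0,\quad \max_{[0,1]}|\phi_1|<1 ,
\]
a smooth transition of the kind studied by Lin and Ter\"asvirta (1994). It has no change-point. The nearest poles are $1/2\pm i\pi/\gamma$, so Theorem~\ref{T5}(b) applies with $\ell=\arsinh\{\gamma/(2\pi)\}$. Outside ties in \eqref{count}, and for small enough $\varepsilon$, MDL reports $n-1$ change-points with probability tending to one. They converge to
\[
\frac12+\frac\pi\gamma\sinh\Big\{\ell\Big(\frac{2j}n-1\Big)\Big\},\qquad j=1,\dots,n-1 .
\]
The first appears when $\gamma$ exceeds $4\pi/(\rho_*-\rho_*^{-1})\approx9.70$, the second at $\gamma\approx26.4$ and the third at $\gamma\approx65.6$. Table~\ref{tab} gives some values. They are evaluations of the limit and not simulations. Since the degrees grow only like $\log T$, the limit may be approached slowly.

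\begin{table}[ht]
\centering
\caption{Limiting MDL change-points for the logistic transition, with $\varepsilon\le0.05$.}\label{tab}
\begin{tabular}{rccl}
\toprule
$\gamma$ & $\rho_{[0,1]}(z)$ & Number & Locations\\
\midrule
5 & 2.863 & 0 & none\\
20 & 1.362 & 1 & 0.500\\
40 & 1.169 & 2 & 0.425, 0.575\\
100 & 1.065 & 3 & 0.414, 0.500, 0.586\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}

Polynomials approximate every smooth curve, but change-point consistency does not carry over automatically from polynomial to smooth curves. Within the criteria considered here, it can be achieved exactly when the smoothness exceeds $3/2$. With a linear penalty it requires a change-point to cost far more than a coefficient. Under MDL, a complex pole close to the time axis can produce a spurious change-point with a deterministic limiting position.

The results concern the global minimizer, fixed changes and a fixed minimal spacing. For $b=0$, Theorem~\ref{T4} does not determine the labels away from the true jumps, and it gives no information inside a segment whose piece is entire. Confidence intervals after selection are not treated.

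\section{Supplementary Material}

\subsection{Auxiliary Lemmas}

For a function $f$ on $[-1,1]$ with $|f|\le1/2$, the \emph{test model of $f$} has $\phi_1(u)=f(2u-1)$, $\sigma\equiv1$ and all other coefficients zero. A \emph{competitor} is defined like a candidate, except that its change-points are arbitrary real numbers that cut $[0,1]$ into intervals of length at least $\varepsilon$.

\begin{lemma}\label{L1}
Under Assumption~\ref{A1} there are constants $c_1,C_1,C_2>0$ and events $\Omega_T$ with $\PP(\Omega_T)\to1$ on which, for every competitor $\theta$ with structure $M$,
\begin{equation}\label{basic}
c_1T\|\hat\theta-\theta_0\|^2+\pen_T(\hat M)\le C_1T\|\theta-\theta_0\|^2+\pen_T(M)+C_2(\hat D+D+\log T).
\end{equation}
The constants $c_1$ and $C_1$ can be taken the same for all test models.
\end{lemma}

\begin{proof}
\emph{Step 1: the mean.} On each closed segment the companion matrices of \eqref{model} are continuous and have spectral radius below one. Hence there is a fixed $j$ such that, for large $T$, any product of $j$ consecutive ones within a segment has norm at most $1/2$. There are finitely many segments, so the moving average coefficients of $X_t$ decay geometrically, uniformly in $t$ and $T$. Thus $\Sigma=\operatorname{Cov}(X_1,\dots,X_T)$ has bounded operator norm, and the bound is $4$ for test models. Also $\Sigma^{-1}$ is banded with bounded entries, so $\Sigma\ge cI$.

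Identify a curve with the array $v$ of its values at $t/T$, $\bar p<t\le T$, and let $v_0$ correspond to $\theta_0$. The $t$-th summand of $L_T(v)-L_T(v_0)$ has mean
\[
\log\frac{\sigma}{\sigma_0}+\frac12\Big(\frac{\sigma_0^2}{\sigma^2}-1\Big)+\frac{(\phi-\phi_0)'\Gamma_t(\phi-\phi_0)}{2\sigma^2},
\]
where $\Gamma_t$ is the covariance matrix of $(X_{t-1},\dots,X_{t-\bar p})$. Therefore
\begin{equation}\label{mean}
c|v-v_0|_2^2\le\EE\{L_T(v)-L_T(v_0)\}\le C|v-v_0|_2^2 ,
\end{equation}
with constants depending only on $K$, $\bar p$ and the bound for $\Sigma$.

\emph{Step 2: the fluctuation.} Let $G(v)$ be $L_T(v)-L_T(v_0)$ minus its mean. Then $G(v)-G(v')$ is a centered quadratic form in the data. Its matrix is banded, with Frobenius norm at most $C|v-v'|_2$ and operator norm at most $C|v-v'|_\infty$. By the Hanson--Wright inequality (Rudelson and Vershynin, 2013),
\begin{equation}\label{HW}
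\PP\big\{|G(v)-G(v')|>C(\sqrt x\,|v-v'|_2+x|v-v'|_\infty)\big\}\le2e^{-x}.
\end{equation}

Fix a structure, locations and an integer $R\ge1$. The corresponding candidates with $|v-v_0|_2\le R$ form a set $\mathcal S$ in a linear space of dimension at most $D$. In the norm $\max(|v|_2/R,|v|_\infty)$, this set lies within a bounded distance of $v_0$. For each $j\ge0$ it therefore contains a $2^{-j}$-net with at most $\exp\{C(j+1)D\}$ points. Link each point of the $j$-th net to a nearest point of the previous net, and link the points of the initial net to $v_0$. Apply \eqref{HW} to the links of level $j$ with $C(j+1)D+j+x$ in place of $x$, and sum over $j$. With probability at least $1-4e^{-x}$,
\[
\sup_{\mathcal S}|G|\le C\{R\sqrt{D+x}+D+x\}.
\]
Only $R\le C\sqrt T$ is needed, and there are at most $T^C$ structures and locations because $m$ is bounded. Take $x$ to be a large multiple of $\log T$. Then, with probability tending to one, all candidates satisfy
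\[
|G(v)|\le(c/2)|v-v_0|_2^2+C(D+\log T),
\]
where $c$ is the constant in \eqref{mean}.

\emph{Step 3: integrals and rounding.} A bounded polynomial of degree $q$ has total variation $O(q)$. So $|\theta-\theta_0|^2$ has total variation $O(D)$, and $|v-v_0|_2^2=T\|\theta-\theta_0\|^2+O(D)$. Comparing \eqref{IC} at $\hat\theta$ and at $\theta$ now proves \eqref{basic} when $\theta$ is a candidate.

For a competitor with change-points $r_k$, let $\varsigma$ be the piecewise affine map sending $\lfloor r_kT\rfloor/T$ to $r_k$. Then $\theta\circ\varsigma$ is a candidate with the same structure. We have $|\varsigma(u)-u|\le1/T$, and $\varsigma'\ge1/2$ for large $T$. Hence $\|\theta\circ\varsigma-\theta_0\|^2\le4\|\theta-\theta_0\|^2+O(1/T)$, which completes the proof.
\end{proof}

Under Assumption~\ref{A2}, dividing \eqref{basic} by $a_T$ gives
\begin{equation}\label{basic2}
c_1N\|\hat\theta-\theta_0\|^2+\{1-o(1)\}\hat D+b_T\hat\nu\le C_1N\|\theta-\theta_0\|^2+\{1+o(1)\}D+b_T\nu+O(e_T),
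\end{equation}
where $e_T=1+(\log T)/a_T$. Since $\log T=\log N+\log a_T$, we have $e_T=o(\log N)$. From now on we work on $\Omega_T$.

\begin{lemma}\label{L2}
Let $\theta_0\in\mathcal C^s$ with $s>3/2$, and let $0<\delta<\varepsilon/4$. Suppose that a candidate $\theta$ has no change-point within $\delta$ of some true kink, or no change-point labelled as a jump within $\delta$ of some true jump. Then $\|\theta-\theta_0\|^2\ge cD^{-3}$, where $c>0$ does not depend on $\theta$ or $T$.
\end{lemma}

\begin{proof}
In the case of a jump at $r$, the curve $\theta$ is continuous on $[r-\delta,r+\delta]$. By (F3) its Lipschitz constant there is at most $CD^2$. Hence, for $0<v<cD^{-2}$, the values of $\theta-\theta_0$ at $r+v$ and $r-v$ differ by at least half the jump size. This gives $\|\theta-\theta_0\|^2\ge cD^{-2}$.

In the case of a kink at $r$, the curve $\theta$ is a polynomial of degree at most $D$ on $J=[r-\delta,r+\delta]$. Fix $s'\in(3/2,\min(s,2))$. Some coordinate $f$ of $\theta_0$ equals $\lambda|u-r|+g(u)$ on $J$, with $\lambda\ne0$ and $g\in C^{s'}$. By (F1) and (F4),
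\[
E_q(f;J)\ge cq^{-3/2}-Cq^{-s'}\ge c'q^{-3/2}
\]
for large $q$. By monotonicity the last bound holds for all $q$, with a smaller $c'$.
\end{proof}

The next lemma provides smooth functions that become much cheaper to approximate when the interval is cut at its center. Let $\Ch_n$ be the Chebyshev polynomial of degree $n$. For an integer $r\ge2$ and an odd $k\ge1$, put
\[
\chi(x)=(1-x^2)^r\Big\{\frac{\Ch_k(x)}{kx}\Big\}^4,\qquad d=\deg\chi=2r+4k-4 .
\]
For even $n\ge3d$, define on $[-1,1]$
\[
w_n=\sqrt k\,\chi\,\Ch_n,\qquad \zeta_n=w_n/\sqrt{1-x^2}.
\]
Thus $w_n$ is an even polynomial of degree $n+d$.

\begin{lemma}\label{L3}
The following hold with constants that depend only on $r$.
\begin{enumerate}
\item[(a)] $\|w_n\|\le C$, and $\|w_n^{(i)}\|_\infty\le C\sqrt k\,n^i$ for $0\le i\le r$.
\item[(b)] $\|\zeta_n\|\le C$ and $\int w_n\zeta_n\ge c$. Further, $\zeta_n$ is orthogonal to all polynomials of degree below $n-d$, and to $w_{n'}$ if $|n-n'|>2d$.
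\item[(c)] $E_q(w_n;[0,1])\le C\min\{1,n^2/(kq^2)\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\psi(x)=\Ch_k(x)/(kx)$ and $\mu(x)=\min(1,|kx|^{-1})$. Since $|\Ch_k(x)|=|\sin(k\arcsin x)|$, we have $|\psi|\le\mu$, and $|\psi|\ge2/\pi$ for $|x|\le1/k$. In particular $0\le\chi\le\mu^4$, and $\chi\ge c$ for $|x|\le1/(2k)$. Moreover,
\[
|\psi^{(i)}(x)|\le C\{k/\sqrt{1-x^2}\}^i\mu(x).
\]
For $|x|\le1/k$ this is (F3). For $|x|>1/k$ it follows from Leibniz' rule and (F3) applied to $\Ch_k$. A second use of Leibniz' rule gives $|w_n^{(i)}|\le C\sqrt k\,n^i\mu^4$ for $i\le r$, because $k\le n$ and the factor $(1-x^2)^r$ absorbs the singular weights. This proves (a). It also gives $\|xw_n''\|\le Cn^2/k$, so (c) follows from (F5).

For (b), note that $|\zeta_n|\le\sqrt k\mu^4$, and that $w_n$ is a combination of the $\Ch_j$ with $|j-n|\le d$. The orthogonality claims follow from the orthogonality of the Chebyshev polynomials. Finally, $\Ch_n^2=(1+\Ch_{2n})/2$ gives $\int w_n\zeta_n=(k/2)\int\chi^2(1-x^2)^{-1/2}dx\ge c$.
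\end{proof}

For an even $f$, its \emph{mirrored projection} of degree $q$ is its $L^2[0,1]$ projection, extended evenly to $[-1,1]$. It is continuous at $0$, so it can be used in a competitor under either label. We also note that, if $n_{j+1}\ge2n_j$ and $0<s<r$, then
\begin{equation}\label{lac}
\sum_jn_j^{-s}\min\{1,(n_jh)^r\}\le Ch^s\qquad(h>0).
\end{equation}
With $r=\lfloor s\rfloor+1$ and Lemma~\ref{L3}(a), this shows that $\sum_j\alpha_jw_{n_j}\in C^s$ whenever $\alpha_j=O(n_j^{-s})$.

\begin{lemma}\label{L4}
Let $f$ be meromorphic on $\mathbb C$ with no pole in $I$, and let $z$ be a pole of $f$. Then $E_q(f;I)\ge c\,q^{-1}\rho_I(z)^{-q}$ for all $q\geq1$.
\end{lemma}

\begin{proof}
Write $\rho=\rho_I(z)$. Let $Q$ be the monic polynomial whose zeros are the poles of $f$, with multiplicities, in the closed ellipse with parameter $\rho+2$. Then $Qf$ is analytic there, $(Qf)(z)\ne0$ and $Q(z)=0$. Let $S_q$ be the Chebyshev partial sum of $Qf$. For any polynomial $P$ of degree at most $q$, (F2) and (F3) give
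\[
|S_q(z)|=|(S_q-QP)(z)|\le Cq\rho^q\|S_q-QP\|\le Cq\rho^q\{\|f-P\|+(\rho+1)^{-q}\}.
\]
The left side tends to $|(Qf)(z)|>0$. This proves the claim for large $q$, and monotonicity gives the rest.
\end{proof}

\begin{lemma}\label{L5}
Let $x_1,\dots,x_j>0$ have sum $\ell$. Then $\sum_iF(x_i)\ge\min_{n\ge1}nF(\ell/n)$, and equality forces $x_1=\dots=x_j$. The minimum is attained at the smallest $n$ satisfying \eqref{count}, and only there if \eqref{count} is strict.
\end{lemma}

\begin{proof}
Put $g=g(x)=\log\coth(x/2)$, so that $F=1/g$. We have $\sinh x\,\sinh g=1$ and $g'=-1/\sinh x=-\sinh g$. Hence $F'=g^{-2}\sinh g>0$, and
\[
H:=\frac{F''}{F'}=\frac{2\sinh g}{g}-\cosh g=1-\sum_{i\ge1}\frac{2i-1}{(2i+1)!}\,g^{2i}.
\]
The function $g$ is positive and strictly convex, so $H$ is strictly concave in $x$.

Consider a minimizer of $\sum_iF(x_i)$ on the closed simplex $\{x_i\ge0,\ \sum_ix_i=\ell\}$. Suppose that it has two positive coordinates $x<y$. Moving mass between them shows that $F'(x)=F'(y)$ and $F''(x)+F''(y)\ge0$. The first relation says that $\int_x^yH=0$. By strict concavity $H(x)+H(y)<0$, which contradicts the second. So the positive coordinates of every minimizer are equal, and the first claim follows.

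For the second claim, put $t=\log\sinh x$. Then $xg(x)=\arsinh(e^t)\arsinh(e^{-t})$. The derivative of $\log\arsinh(e^t)$ is $(\tanh x)/x$, which is strictly decreasing. So $\log\{xg(x)\}$ is an even and strictly concave function of $t$. Now $nF(\ell/n)=\ell/\{xg(x)\}$ at $x=\ell/n$, so the best $n$ minimizes $|t_n|$, where $t_n=\log\sinh(\ell/n)$. The sequence $t_n$ decreases strictly to $-\infty$, and $|t_n|-|t_{n+1}|$ has the sign of $t_n+t_{n+1}$. This gives \eqref{count}.
\end{proof}

\subsection{Proofs of the Theorems}

\begin{proof}[\bf Proof of Theorem~\ref{T1}]
\emph{Sufficiency.} Approximate each piece by (F1) or (F2), with degree a sufficiently large multiple of $R_T$. Add a linear function so that the approximant matches the piece at both ends. This at most doubles the uniform error. For large $T$ we obtain a competitor with the true change-points and labels, and with $N\|\theta-\theta_0\|^2+D=O(R_T)$. Let $\nu_0$ be the true value of $\nu$. For any sequence $b_T$, \eqref{basic2} gives
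\begin{equation}\label{oracle}
c_1N\|\hat\theta-\theta_0\|^2+\hat D/2+b_T\hat\nu\le CR_T+b_T\nu_0 .
\end{equation}

Now assume \eqref{window}, which in the H\"older case forces $s>3/2$. For large $T$, \eqref{oracle} implies
\[
\hat\nu\le\nu_0,\qquad \hat D\le Cb_T,\qquad \hat D^3\|\hat\theta-\theta_0\|^2\le Cb_T^4/N\to0 .
\]
By Lemma~\ref{L2}, every true kink has an estimated change-point within $\delta$, and every true jump has one that is labelled as a jump. These points are distinct and already contribute at least $\nu_0$ to $\hat\nu$. So there is no further change-point, and no kink is labelled as a jump. Since $\hat\nu=\nu_0$, \eqref{oracle} also gives the rate.

\emph{Necessity of the upper bound.} Suppose that $b_T\ge\beta N^{1/4}$ along a subsequence, with $\beta>0$. Take the test model of $\alpha|x|$ for a small $\alpha>0$. As competitor take its projection of degree $\lceil(\alpha^2N)^{1/4}\rceil$, with no change-point. By (F4), the right side of \eqref{basic2} is at most $\{C\sqrt\alpha+o(1)\}N^{1/4}$, where $C$ does not depend on $\alpha$. If $C\sqrt\alpha<\beta$, then $\hat\nu=0$ along the subsequence, and the kink is missed.

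\emph{A construction.} Suppose that, along a subsequence, there are even integers $n_T$ with
\begin{equation}\label{nT}
n_T\ge4b_T,\qquad e_T=o(n_T),\qquad n_T^3=o(N).
\end{equation}
Fix $r\ge2$ and a polynomial $f_0$ with $\|f_0\|_\infty<1/2$. For constants $\Lambda$ and $k$ to be chosen, and a further subsequence $T_j$ with corresponding values $n_j$ and $N_j$, put
\[
f=f_0+\sum_{j\ge1}\alpha_jw_{n_j},\qquad \alpha_j=\Lambda(n_j/N_j)^{1/2}.
\]
By \eqref{nT} we can take $T_j$ so sparse that $n_1\ge3d$, $n_{j+1}\ge(j+2)n_j$ and $\alpha_{j+1}n_{j+1}\le\alpha_jn_j/2$, and that all partial sums are bounded by $1/2$. Then $f$ is continuously differentiable, and $\sum_{i>j}\alpha_i=o(\alpha_j)$. We claim that, in the test model of $f$, we have $\hat m\ge1$ on $\Omega_{T_j}$ for large $j$.

Suppose that $\hat m=0$, with degree $q$. If $q\ge n_j-d$, then $\hat D\ge2(n_j-d)$. If $q<n_j-d$, then integrating against $\zeta_{n_j}$ and using Lemma~\ref{L3}(b) gives $c_1N_j\|\hat\theta-\theta_0\|^2\ge c\Lambda^2n_j$, with $c$ independent of $k$. Choose $\Lambda$ with $c\Lambda^2\ge2$. In both cases the left side of \eqref{basic2} is at least $\{2-o(1)\}n_j$.

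Take the competitor with a kink at $1/2$, order one, and degree $\lceil n_j/8\rceil$ on each side, given by $f_0+\sum_{i<j}\alpha_iw_{n_i}$ plus the mirrored projection of $\alpha_jw_{n_j}$. By (F3) the last term is uniformly $O(\alpha_jn_j)=o(1)$, so the values lie in $\Theta$. By Lemma~\ref{L3}(c), the error is at most $\alpha_j\{C/k+o(1)\}$. Also $D=n_j/2+O(1)$ and $b_T\nu\le n_j/4$. So the right side of \eqref{basic2} is at most $\{C\Lambda^2/k^2+3/4+o(1)\}n_j$. For large $k$ this is a contradiction, which proves the claim.

\emph{Necessity of the lower bound.} Suppose that $b_T=O(R_T)$ along a subsequence. Then we can choose $n_T\asymp R_T$ satisfying \eqref{nT}. In the H\"older case take $r=\lfloor s\rfloor+1$. Then $\alpha_j\asymp n_j^{-s}$, so $f\in C^s$ by \eqref{lac}. In the analytic case $\alpha_j\le e^{-cn_j}$ for large $j$, while $|w_n(z)|\le\sqrt k\,\rho_{[-1,1]}(z)^{n+d}$ by (F3). So the series converges uniformly in a complex neighborhood of $[-1,1]$. In both cases the test model belongs to $\mathcal F$ and has no change-point, but $\PP(\hat m\ge1)\to1$ along $T_j$.
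\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{T2}]
For fixed $T$, the law of the data is continuous in $\phi_1$ in total variation. The set in question equals
\[
\bigcap_{j}\bigcup_{T>j}\{\phi_1:\PP(\hat m\ge1)>1-1/j\},
\]
so it is a $G_\delta$ set.

Along a subsequence $b_T+e_T=o(\log N)$, so we can choose $n_T=o(\log N)$ satisfying \eqref{nT}. In the construction above we then have $\alpha_j^{1/n_j}\to0$. By (F3) the series converges locally uniformly on $\mathbb C$, so $f$ is entire. Deleting finitely many terms preserves the conclusion of the construction, and brings $f$ arbitrarily close to $f_0$. Polynomials are dense in $\mathcal E$, so the set is dense.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{T3}]
\emph{Step 1: a smooth function that behaves like a kink.} Take $r=2$, so that $d=4k$, and put $n_j=12k\cdot2^j$. On $[-1,1]$ define
\[
W_k=\sum_{j\ge0}n_j^{-3/2}w_{n_j},\qquad G_k(x)=\frac{\int_{-1}^1|x-y|\chi(y)\,dy}{\int_{-1}^1\chi(y)\,dy},\qquad A=G_k+W_k .
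\]
Since $G_k''=2\chi/\!\int\chi$, the function $G_k$ is an even polynomial of degree $d+2$. By \eqref{lac}, $A$ is an even function in $C^{3/2}$. We claim that, for all $q\ge1$ and with constants independent of $k$,
\begin{equation}\label{Aprop}
E_q(A;[-1,1])\ge cq^{-3/2},\qquad E_q(A;[0,1])\le Ck^{-3/4}q^{-3/2}.
\end{equation}

For $x\ge0$ we have $G_k(x)-x=2\int_x^1(y-x)\chi(y)dy/\!\int\chi$. Using $\chi\le\mu^4$ and $\int\chi\ge c/k$, we get
\[
\|G_k-|x|\,\|\le Ck^{-3/2},\qquad \|xG_k''\|\le Ck^{-1/2}.
\]
By (F5), $E_q(G_k;[0,1])\le Ck^{-3/2}\min(1,k/q^2)$. Together with Lemma~\ref{L3}(c), this gives
\[
E_q(A;[0,1])\le C\sum_{n\in\{k,n_0,n_1,\dots\}}n^{-3/2}\min\{1,n^2/(kq^2)\}.
\]
Now \eqref{lac} with $h=1/(q\sqrt k)$ yields the upper bound in \eqref{Aprop}.

For the lower bound, integrate against $\zeta_n$, where $n$ is the smallest $n_j$ exceeding $q+d$. Since $\deg G_k<n-d$, Lemma~\ref{L3}(b) gives
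\begin{equation}\label{Wlow}
E_q(A;[-1,1])\ge c(q+k)^{-3/2},\qquad E_q(W_k;[-1,1])\ge c(q+k)^{-3/2}.
\end{equation}
Also $\|A-|x|\,\|\le Ck^{-3/2}$, so (F4) gives $E_q(A;[-1,1])\ge cq^{-3/2}-Ck^{-3/2}$. Use this last bound when $q/k$ is below a small absolute constant, and \eqref{Wlow} otherwise. This proves \eqref{Aprop}.

\emph{Step 2: a kink on a rough background.} Let $B$ be $|x|$ plus affinely rescaled copies of $W_1$ on $J_+=[1/4,3/4]$ and $J_-=-J_+$, each extended by zero. Every $w_n$ vanishes at $\pm1$ together with its derivative. So the extended copies are in $C^{3/2}$, again by \eqref{lac}, and $B$ has a single kink at $0$. By (F1), (F4) and \eqref{Wlow},
\begin{equation}\label{Bprop}
E_q(B;[-1,1])\le Cq^{-3/2},\qquad E_q(B;J_\pm)\ge cq^{-3/2}\qquad(q\ge1).
\end{equation}
Let $\theta_A$ and $\theta_B$ be the test models of $\alpha A$ and $\alpha\eta B$. The constants $\eta$ and $k$ are chosen below. After that, $\alpha>0$ is chosen so small that both functions, their projections, and the mirrored projections of $\alpha A$ are bounded by $1/2$.

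\emph{Step 3: the penalty cancels.} Suppose that, for some $T$, there are
\begin{itemize}
\item an outcome in the event $\Omega_T$ of $\theta_A$ with $\hat m=0$, and
\item an outcome in the event $\Omega_T$ of $\theta_B$ with $\hat m=1$ and $|\hat r_1-1/2|\le1/8$.
\end{itemize}
Let $M_0$ and $M_1$ be the selected structures, with degrees $q_0$ and $(q_1,q_2)$. Both have finite penalty. Put
\[
U=q_0^{-3},\qquad V=q_1^{-3}+q_2^{-3},\qquad Q=q_0+q_1+q_2 .
\]

Under $\theta_A$, apply \eqref{basic} to the competitor with structure $M_1$ given by the mirrored projection of degree $\min(q_1,q_2)$. Under $\theta_B$, apply it to the competitor with structure $M_0$ given by the projection of degree $q_0$. In the second outcome the two estimated segments contain $J_-$ and $J_+$, in the coordinate $x=2u-1$. By \eqref{Aprop} and \eqref{Bprop},
\begin{align*}
c\alpha^2TU+\pen_T(M_0)&\le C\alpha^2k^{-3/2}TV+\pen_T(M_1)+C'(Q+\log T),\\
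c\alpha^2\eta^2TV+\pen_T(M_1)&\le C\alpha^2\eta^2TU+\pen_T(M_0)+C'(Q+\log T).
\end{align*}
Here $c$ and $C$ do not depend on $\alpha$, $\eta$, $k$ or the criterion. Choose $\eta$ with $C\eta^2\le c/2$, and then $k$ with $Ck^{-3/2}\le c\eta^2/2$. From now on constants may depend on all these choices. Adding the two inequalities gives
\begin{equation}\label{UV}
T(U+V)\le C(Q+\log T).
\end{equation}

\emph{Step 4: the degrees are small.} In each model, apply \eqref{basic} to the selected structure with every degree $q_i$ replaced by $\lceil q_i/2\rceil$. As the curve, use the projection on the whole interval, of the smallest degree in that structure. By (F1) and \eqref{Bprop}, its squared error is $O(U)$ under $\theta_A$ and $O(V)$ under $\theta_B$. By Assumption~\ref{A3} the two penalties fall by at least $a_T(Q-3)/2$ in total. With \eqref{UV} we obtain
\[
a_T(Q-3)/2\le C(Q+\log T).
\]
For large $T$ this forces $Q\le C\log T$. Then \eqref{UV} gives $T/(\log T)^3\le CTU\le C\log T$, which is false for large $T$.

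So, for every large $T$, at least one of the two events in the theorem is disjoint from the corresponding $\Omega_T$. This proves the first assertion. The second follows from $\mathcal C^{3/2}\subset\mathcal C^s$ for $s\le3/2$, and from Theorem~\ref{T1} for $s>3/2$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{T4}]
Let $j_0$ be the number of true jumps, and $\hat\jmath$ the number of estimated jumps. Then $\hat\nu=\hat m+\hat\jmath$.

\emph{Upper bound.} Fix $\pi\in\Pi_b$ and $\eta>0$. On each $I\in\pi$ use the order $p(I)$ and the degree $\lceil(F\{\ell(I)\}/2+\eta)\log N\rceil$. By \eqref{rod} and (F2), the squared uniform error can be made $o(1/N)$. Correct each approximant linearly so that it is exact at the ends of $I$. Label the true jumps as jumps and all other cut points as kinks. For large $T$ this is a competitor. Insert it in \eqref{basic2} and let $\eta\downarrow0$. We obtain
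\begin{equation}\label{upper}
c_1N\|\hat\theta-\theta_0\|^2+\{1-o(1)\}\hat D+b_T\hat\nu\le\{\min\Psi_b+bj_0+o(1)\}\log N .
\end{equation}
In particular $\hat D=O(\log N)$ and $\|\hat\theta-\theta_0\|^2=O(N^{-1}\log N)$.

\emph{Lower bound.} Take any sequence of outcomes in $\Omega_T$, along any sequence $T\to\infty$. Pass to a subsequence on which $\hat m$, the labels and the orders are constant and the locations converge. Let $\pi^*$ be the limiting partition. Its intervals have length at least $\varepsilon$, so $m(\pi^*)=\hat m$. Since $\hat D^3\|\hat\theta-\theta_0\|^2\to0$, Lemma~\ref{L2} shows that every true change-point is a cut point of $\pi^*$, and that the true jumps are labelled as jumps. Thus $\hat\jmath\ge j_0$.

Let $I\in\pi^*$, and let $\hat p$ and $\hat q$ be the order and degree on the corresponding estimated segment. That segment eventually contains any given compact interval $I'$ in the interior of $I$. A nonzero analytic function does not vanish identically on $I'$, and $\|\hat\theta-\theta_0\|\to0$, so $\hat p\ge p(I)$. If the piece has poles, apply Lemma~\ref{L4} on $I'$ with a pole $z$ attaining $\ell(I')$. This gives
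\[
\hat q^{-2}\rho_{I'}(z)^{-2\hat q}=O(N^{-1}\log N).
\]
As $\hat q=O(\log N)$, it follows that $\liminf\hat q/\log N\ge F\{\ell(I')\}/2$. Without poles the same bound is trivial. Let $I'\uparrow I$ and sum over $I$. Then
\[
\liminf\frac{\hat D+b_T\hat\nu}{\log N}\ge\Psi_b(\pi^*)+b\hat\jmath .
\]

Comparison with \eqref{upper} shows that $\pi^*\in\Pi_b$, and that $\hat\jmath=j_0$ if $b>0$. So every sequence of outcomes has a subsequence along which the assertions of the theorem eventually hold. Hence they hold on all of $\Omega_T$ for large $T$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{T5}]
The functional $\Psi_0$ is minimized separately on each true segment, and $p(I)$ is constant there. So we have to minimize $\sum_IF\{\ell(I)\}$ over the partitions of $I_k^0$.

Put $\ell=\ell(I^0_k)$ and $\rho=\coth(\ell/2)$. Then $\sinh^2(\ell/2)=1/(\rho^2-1)$ and $\sinh\ell=2\rho/(\rho^2-1)$. Hence $1-\sinh\ell\,\sinh(\ell/2)$ has the sign of
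\[
(\rho^2-1)^3-4\rho^2=(\rho^3-\rho^2-\rho-1)(\rho^3+\rho^2-\rho+1),
\]
which is the sign of $\rho-\rho_*$. So \eqref{count} holds at $n=1$ if and only if $\rho\ge\rho_*$, and strictly if and only if $\rho>\rho_*$.

For (a), let $z$ attain $\ell(I_k^0)$. The function $\ell_z$ is additive over intervals, $\ell(I)\ge\ell_z(I)$, and $F$ is increasing. By Lemma~\ref{L5}, every nontrivial partition of $I_k^0$ satisfies
\[
\sum_IF\{\ell(I)\}\ge\sum_IF\{\ell_z(I)\}>F(\ell).
\]

For (b), we have $\ell(I)=\ell_z(I)$ for every $I\subset I_k^0$. By Lemma~\ref{L5} the stated partition is the unique minimizer without the spacing constraint, and it satisfies that constraint by assumption.

For (c), use the logistic curve of Section~5. As $\gamma$ varies, the parameter $\rho$ of its nearest poles takes every value in $(1,\infty)$. If $\rho<\rho_*$, the proof of Lemma~\ref{L5} gives $2F(\ell/2)<F(\ell)$. The cut at $1/2$ is admissible because $\varepsilon<1/2$, so the trivial partition is not in $\Pi_0$. By Theorem~\ref{T4}, $\PP(\hat m\ge1)\to1$.
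\end{proof}

\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt}
\item Baraud, Y. (2010). A Bernstein-type inequality for suprema of random processes with applications to model selection in non-Gaussian regression. \emph{Bernoulli} 16, 1064--1085.
\item Barron, A., Birg\'e, L. and Massart, P. (1999). Risk bounds for model selection via penalization. \emph{Probab. Theory Related Fields} 113, 301--413.
\item Barron, A. and Cover, T. (1991). Minimum complexity density estimation. \emph{IEEE Trans. Inform. Theory} 37, 1034--1054.
\item Cai, L. and Zhou, Z. (2026). Recursive multiple change point detection of nonstationary time series: instability tests, estimation and confidence intervals. arXiv:2608.13352.
\item Casini, A. and Perron, P. (2024). Change-point analysis of time series with evolutionary spectra. \emph{J. Econometrics} 242.
\item Dahlhaus, R. (1997). Fitting time series models to nonstationary processes. \emph{Ann. Statist.} 25, 1--37.
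\item Davis, R. A., Lee, T. C. M. and Rodriguez-Yam, G. A. (2006). Structural break estimation for nonstationary time series models. \emph{J. Amer. Statist. Assoc.} 101, 223--239.
\item Davis, R. A. and Yau, C. Y. (2013). Consistency of minimum description length model selection for piecewise stationary time series models. \emph{Electron. J. Stat.} 7, 381--411.
\item DeVore, R. A. and Lorentz, G. G. (1993). \emph{Constructive Approximation}. Springer.
\item DeVore, R. A. and Scherer, K. (1980). Variable knot, variable degree spline approximation to $x^\beta$. In \emph{Quantitative Approximation}. Academic Press.
\item Driscoll, T. A. and Weideman, J. A. C. (2014). Optimal domain splitting for interpolation by Chebyshev polynomials. \emph{SIAM J. Numer. Anal.} 52, 1913--1927.
\item Gui, W. and Babu\v{s}ka, I. (1986). The $h$, $p$ and $h$-$p$ versions of the finite element method in 1 dimension, Part II. \emph{Numer. Math.} 49, 613--657.
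\item Lin, C.-F. J. and Ter\"asvirta, T. (1994). Testing the constancy of regression parameters against continuous structural change. \emph{J. Econometrics} 62, 211--228.
\item M\"uller, H.-G. (1992). Change-points in nonparametric regression analysis. \emph{Ann. Statist.} 20, 737--761.
\item Ng, W. L., Tang, X., Cheung, M. L., Gao, J., Yau, C. Y. and Dette, H. (2026). Inference for multiple change-points in piecewise locally stationary time series. arXiv:2601.07400.
\item Rudelson, M. and Vershynin, R. (2013). Hanson--Wright inequality and sub-gaussian concentration. \emph{Electron. Commun. Probab.} 18, no.~82.
\item Song, R., Banerjee, M. and Kosorok, M. R. (2016). Asymptotics for change-point models under varying degrees of mis-specification. \emph{Ann. Statist.} 44, 153--182.
\item Trefethen, L. N. (2013). \emph{Approximation Theory and Approximation Practice}. SIAM.
\item Volz, S., Storath, M. and Weinmann, A. (2023). Degrees-of-freedom penalized piecewise regression. arXiv:2312.16512.
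\item Yao, Y.-C. (1988). Estimating the number of change-points via Schwarz' criterion. \emph{Statist. Probab. Lett.} 6, 181--189.
\item Yu, Y., Chatterjee, S. and Xu, H. (2022). Localising change points in piecewise polynomials of general degrees. \emph{Electron. J. Stat.} 16. arXiv:2007.09910.
\end{list}

\end{document}
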